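# Online Conformal Prediction over Unknown Feedback Channels: Calibration Whenever Calibration Is Possible

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online conformal prediction (OCP) calibrates prediction sets on arbitrary data by reacting to coverage feedback. In deployment, this feedback may be flipped, erased or delayed by a mechanism with unknown law and memory. This paper determines exactly when vanishing miscoverage error and vanishing regret remain attainable, for data fixed in advance and a stationary ergodic feedback channel. The only obstruction is a *blind spot*: a fixed set of rounds of positive density that, with positive probability, has no influence on the feedback. A blind spot defeats every algorithm, even one that knows the channel. Conversely, a single algorithm succeeds on every channel without one. For weakly mixing flips, calibration is therefore possible if and only if the Shannon capacity is positive, that is, unless the flips are independent fair coins. For exponentially mixing channels with information rate $C$, a second algorithm attains error $\tilde O((CT)^{-1/3})$ over $T$ rounds, again without knowing the channel. A lower bound shows that the dependence on both $C$ and $T$ is optimal up to a logarithmic factor.

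## I. Introduction

### A. Context and Motivation

Prediction sets let a learned model report its uncertainty to the systems that act on its output. When the data distribution changes over time, *online conformal prediction* (OCP) keeps such sets calibrated by adjusting a threshold after each coverage or miscoverage event [1]. The data may be arbitrary, but the reports of these events must be correct.

Wang, Zecchin and Simeone [2] studied OCP when the reports are flipped. They observed that full and empty prediction sets have known outcomes, and can therefore be used to probe the corruption. For independent and identically distributed (i.i.d.) flips, their compensation scheme has vanishing miscoverage error. For flips with memory, their bound contains a term that does not decay with the horizon, and their experiments with Markov flips show a coverage bias that grows as probing becomes sparse.

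Three basic questions remain. Which corruption mechanisms permit calibrated and informative prediction? Must the mechanism be known? How quickly can the error vanish? We answer the first two for stationary ergodic corruption, and the third for exponentially mixing corruption.

### B. Related Work

*1) Conformal Prediction with Imperfect Feedback:* The closest work is [2], from which we take probing by trivial sets and filtering of out-of-range thresholds. Label noise is studied in [3], and [4] corrects OCP for uniform label noise of known rate. Other works address intermittent [5], delayed [6] and semi-bandit [7] feedback, or label queries that replace predictions [8]. In [5]–[8], whatever feedback arrives is correct and can be attributed to its round. We assume neither.

*2) Universal Prediction and Communication:* Prediction of individual sequences through noise of known law is studied in [9]. Randomly placed pilots are used for communication over unknown channels in [10], and [11] treats unknown channels with fading memory. There the sender can encode its message, whereas coverage bits reach our channel uncoded. The goal of one algorithm that succeeds whenever any algorithm can is due to Hanneke [12]. Our rate lower bound follows the costly-exploration argument of partial monitoring [13]. The link between weak mixing and averages along sets of positive density is classical [14].

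### C. Contributions

- We show that a blind spot forces a non-vanishing error on every algorithm (Theorem 1). In particular, the error floor in the bounded-memory model of [2] is unavoidable.
- We introduce *universal robust OCP* (U-ROCP) and prove that it succeeds on every stationary ergodic channel without a blind spot (Theorem 2). This is the main result. Under weak mixing, the condition reduces to a positive information rate (Corollary 1).
- We introduce *robust OCP via differential probing* (D-ROCP), which has error $\tilde O((CT)^{-1/3})$ on exponentially mixing channels (Theorem 3). This order is necessary already for i.i.d. flips of unknown rate (Theorem 4).

Sec. II gives the model, Sec. III the obstruction, Sec. IV the universal scheme, and Sec. V the rates. Sec. VI concludes, and the appendices contain the proofs.

## II. Problem Definition

### A. Online Conformal Prediction

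A data sequence $(X_t,Y_t)_{t=1}^T$ is arbitrary but fixed in advance, and the horizon $T$ is known. The score function $S$ is bounded, and we rescale it to take values in $(0,1]$. At round $t$, the learner chooses a threshold $r_t\in[0,1]$ from past feedback and private randomness, and outputs the set $\{y:S(X_t,y)\le r_t\}$. With $s_t=S(X_t,Y_t)$, the miscoverage indicator is $e_t=\mathbf 1\{r_t<s_t\}$.

Fix a target $\alpha\in(0,1)$, and let $\ell(r,s)=(\alpha-\mathbf 1\{r<s\})(r-s)$ be the quantile loss. Define

$$\mathrm{MisCov}(T)=\Big|\alpha-\frac1T\sum_{t=1}^Te_t\Big|,\qquad \mathrm{Reg}(T)=\max_{r\in[0,1]}\frac1T\sum_{t=1}^T\big[\ell(r_t,s_t)-\ell(r,s_t)\big].$$

Coverage alone needs no feedback, since one can output the empty set with probability $\alpha$ and the full set otherwise. Regret excludes such uninformative rules. We therefore study the risk

$$R_T=\sup_{s_1,\dots,s_T}\max\big\{\mathbb E\,\mathrm{MisCov}(T),\ \mathbb E\,\mathrm{Reg}(T)\big\},$$

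and call an algorithm *consistent* if $R_T\to0$.

### B. Corrupted Feedback

The learner observes only

$$\bar e_t=\phi_t(e_t,e_{t-1},e_{t-2},\dots)\in\mathcal O,$$

where $\mathcal O$ is a known finite alphabet and $e_t=0$ for $t\le0$. The *channel* $\phi=(\phi_t)_{t\in\mathbb Z}$ is a sequence of random maps, independent of the learner's randomness. Each $\phi_t$ depends only on its first $\Lambda_t+1$ arguments, where $\Lambda_t<\infty$ is taken minimal.

**Assumption 1.** The process $\phi$ is stationary and ergodic, and $\mathbb E\log(1+\Lambda_0)<\infty$.

The flip model $\bar e_t=e_t\oplus z_t$ of [2] has $\Lambda_t=0$, so every stationary ergodic flip process is allowed. The model also covers asymmetric errors, erasures, stuck sensors, and unobserved random delays $\bar e_t=e_{t-D_t}\oplus z_t$.

The learner can send a known bit, called a *pilot*: the threshold $0$ forces $e_t=1$, and the threshold $1$ forces $e_t=0$. This motivates the *reference process*

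$$o_t=\phi_t(u_t,u_{t-1},\dots),\qquad v_t=2u_t-1,$$

where $(u_t)_{t\in\mathbb Z}$ are i.i.d. fair bits independent of $\phi$. The *information rate*, in bits, is

$$C=\sup_{n\ge1}\frac1nI(u_1,\dots,u_n;o_1,\dots,o_n).$$

For flips, $C$ is one minus the entropy rate of $(z_t)$, which is the Shannon capacity.

## III. Impact of Blind Spots on Online Conformal Prediction

### A. Definition and Examples

**Definition 1.** A *blind spot* consists of an event $A\in\sigma(\phi)$ with $\Pr(A)>0$ and a deterministic set $\mathcal B\subseteq\{1,2,\dots\}$ of lower density $d(\mathcal B)>0$, with the following property. For every $T$, any two deterministic input words $(e_1,\dots,e_T)$ that differ only on $\mathcal B$ induce the same conditional law of $(\bar e_1,\dots,\bar e_T)$ given $A$.

*Example 1.* Let $z_t$ be a fair coin on every $\Delta$-th round, with a uniformly random phase, and zero elsewhere. The capacity is $1-1/\Delta$, but conditioning on the phase gives a blind spot.

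*Example 2.* Let $D$ be a closed subset of the circle $\mathbb R/\mathbb Z$, let $V$ be uniform on the circle, and let $\vartheta$ be irrational. Erase the feedback when $V+t\vartheta\in D$, and deliver it correctly otherwise. This channel has a blind spot if and only if $D$ contains an interval.

Indeed, a blind spot exists exactly when all rounds of some $\mathcal B$ with $d(\mathcal B)>0$ are erased with positive probability. An interval in $D$ provides such a set. Conversely, the closure of $\{t\vartheta:t\in\mathcal B\}$ has positive measure by equidistribution. Then $D$ contains a sum of two sets of positive measure, and hence an interval by Steinhaus' theorem.

### B. Miscoverage Analysis

**Theorem 1.** If a channel, stationary or not, has a blind spot $(A,\mathcal B)$, then every algorithm satisfies

$$\liminf_{T\to\infty}R_T\ \ge\ \tfrac15\min\{\alpha,1-\alpha\}\,\Pr(A)\,d(\mathcal B).$$

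*Proof:* See Appendix A.

In the bounded-memory model of [2], the flip indicator may differ from its initial value on $f$ rounds of each frame of length $\Delta>f$. Placing fair coins on the last $f$ rounds of each frame, and zeros elsewhere, respects this constraint. It creates a blind spot with $\Pr(A)=1$ and $d(\mathcal B)=f/\Delta$. Hence the term of order $f/\Delta$ in the bound of [2] must be paid, in coverage or in regret, by every algorithm.

## IV. Universal Robust Online Conformal Prediction

U-ROCP surrounds a randomly chosen round with pilots and estimates its coverage bit from the nearby feedback. Correctness on average over time is not enough, because the data may be aligned with the estimator's errors. The scheme therefore rates each estimator by its worst alignment with a score sequence.

### A. Protocol

*1) Decoders:* A *decoder of radius $k$* is a rational-valued function $\psi$ of the pattern

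$$p_t=\big((u_{t+i})_{0<|i|\le k},\ (o_{t+i})_{|i|\le k}\big),$$

which omits the central input. Write $\psi_t=\psi(p_t)$ and $x(s,h)=2\cdot\mathbf 1\{h<s\}-1$. For $x\in\{-1,1\}$, define the residual

$$\rho_t(x)=(1+xv_t)\psi_t-x.$$

Since $1+xv_t=2\cdot\mathbf 1\{v_t=x\}$, the residual measures the decoder's bias:

$$\mathbb E[\rho_t(x)\mid\phi]=\mathbb E[\psi_t\mid\phi,v_t=x]-x.\tag{1}$$

A *candidate* is a triple $c=(\psi,L,H)$, where $L$ and $H$ are positive integers. For $\mathbf s\in(0,1]^L$, let

$$\delta_{\mathbf s}(t)=\max_{h\in\mathbb R}\Big|\frac1L\sum_{i=1}^L\rho_{t+i}\big(x(\mathbf s_i,h)\big)\Big|,\qquad \Gamma_c(t)=\max_{\mathbf s}\frac1H\sum_{j=1}^H\delta_{\mathbf s}(t+j).\tag{2}$$

Only the ordering of $\mathbf s$ matters, so both maxima are over finite sets. The statistic $\Gamma_c(t)$ can be computed from a stretch of pilots.

*2) Parameters:* Set

$$n=J=\lfloor\sqrt T\rfloor,\qquad K=M=\lfloor n^{1/5}\rfloor,\qquad N=\lceil\log\log n\rceil,\qquad\eta=J^{-1/2}.$$

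Fix an enumeration of all candidates. Among the first $N$, retain those whose radius, supremum norm, $L$ and $H$ are at most $N$. We take $T$ large enough that some candidate is retained and $K>3N$.

*3) Updates:* Divide time into $J$ batches of length $n$, playing arbitrarily on leftover rounds, and set $h_1=1/2$. In batch $j$, play $h_j$ clipped to $[0,1]$, except for the pilots specified below.

1. Draw $2M$ independent uniform centers $\tau$ in the batch, each with a window $[\tau-K,\tau+K]$. If the windows overlap or leave the batch, send no pilots, set $\hat x=0$, and go to step 5.
2. Fill the first $M$ windows with fair pilots. Let $\hat\Gamma_c$ be the average of the observed values $\Gamma_c(\tau)$.
3. Fill the other $M$ windows with fair pilots, except at their centers. Let $\hat x_c$ be the average of the observed values $\psi_\tau$ for candidate $c$.
4. Let $\hat x$ be $\sum_cW_c(\hat\Gamma)\hat x_c$ clipped to $[-1,1]$, where $W_c(\gamma)=e^{-N\gamma_c}/\sum_{c'}e^{-N\gamma_{c'}}$.
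5. Set $\hat a_j=1$ if $h_j\le0$, set $\hat a_j=0$ if $h_j\ge1$, and set $\hat a_j=(1+\hat x)/2$ otherwise. Update $h_{j+1}=h_j+\eta(\hat a_j-\alpha)$.

The scheme uses only $\alpha$, $T$ and $\mathcal O$, and its fraction of pilots vanishes.

### B. Miscoverage Analysis

**Theorem 2.** Under Assumption 1, the following are equivalent.

1. Some algorithm, possibly designed for the law of $\phi$, is consistent.
2. The channel has no blind spot.
3. U-ROCP is consistent.

*Proof:* See Appendix B.

The theorem has two consequences.

- Knowing the channel never enlarges the set of channels on which calibration is possible.
- The amount of corruption does not decide feasibility. In Example 2, an interval of length $0.01$ defeats every algorithm, while U-ROCP tolerates a Cantor set of measure $0.99$.

Recall that a stationary ergodic process is *weakly mixing* if its shift has no non-constant eigenfunction. Examples include functions of irreducible aperiodic finite Markov chains.

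**Corollary 1.** Under Assumption 1, let $\phi$ be weakly mixing. If $C>0$, then U-ROCP is consistent, and if $C=0$, then no algorithm is. In particular, U-ROCP is consistent under every weakly mixing flip process other than i.i.d. fair coins.

*Proof:* See Appendix C.

## V. Exponentially Mixing Feedback Errors

### A. Feedback Error Model

Let $\beta(d)$ be the total variation distance between the joint law of $\big((\phi_t)_{t\le0},(\phi_t)_{t\ge d}\big)$ and the product of its two marginals.

**Assumption 2.** The process $\phi$ is stationary, and $\beta(d)+\Pr(\Lambda_0>d)\le c_1e^{-c_2d}$ for all $d\ge1$ and some unknown $c_1,c_2>0$.

This includes errors driven by an irreducible aperiodic finite hidden Markov chain, together with i.i.d. delays having exponential tails. It covers the Markov flips simulated in [2], which corrupt half of all reports.

### B. Designing D-ROCP

D-ROCP compares a real coverage bit with a synthetic bit of mean $\alpha$. The decoder's unknown offset cancels in the comparison, and its unknown gain only rescales the step size.

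Set $K=\lceil\log^2T\rceil$ and $T_0=\lceil\sqrt T\rceil$, and use patterns of radius $k=\lceil\log\log T\rceil$.

*1) Training:* Send $T_0$ fair pilots. Over the rounds $K<t\le T_0-K$, let $\hat m(p)$ be the average of $v_t$ among those with $p_t=p$, or zero if there are none. Let $\hat q$ be the average of $\hat m(p_t)^2$. If $\hat q=0$, play arbitrarily from then on. Otherwise set

$$n=2K+\lceil(K^2\hat qT)^{1/3}\rceil,\qquad J=\lfloor(T-T_0)/n\rfloor,\qquad\eta=(\hat qJ)^{-1/2},\qquad h_1=\tfrac12.$$

*2) Updates:* Use $J$ batches of length $n$, playing arbitrarily on leftover rounds. In batch $j$, play $h_j$ clipped to $[0,1]$, except for one probe.

1. Draw $\tau$ uniformly from the *admissible* rounds, meaning those for which $[\tau-K,\tau+K]$ lies in the batch. Send fair pilots on this window, except at $\tau$.
2. Draw a fair sign $\varsigma_j$. If $\varsigma_j=1$, play the current threshold at $\tau$. Otherwise send a Bernoulli$(\alpha)$ pilot at $\tau$.
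3. With $p_\tau$ the observed pattern, set $G_j=\varsigma_j\hat m(p_\tau)$ and $h_{j+1}=h_j+\eta G_j$.

### C. Performance Analysis

For $C>0$, let $k_0$ be the least pattern radius for which $\mathbb E\big[\mathbb E[v_0\mid p_0]^2\big]\ge3C/4$. Appendix C shows that $k_0$ is finite, and that $k_0=0$ for memoryless channels.

**Theorem 3.** There is an absolute constant $c_0$ such that, under Assumption 2 with $C>0$, D-ROCP satisfies

$$R_T\le c_0\Big(\frac{\log^2T}{CT}\Big)^{1/3}$$

for all $T\ge T_*$. Here $T_*$ depends only on $c_1$, $c_2$, $|\mathcal O|$, $k_0$ and a positive lower bound on $C$.

*Proof:* See Appendix D.

**Theorem 4.** For each $\alpha\in(0,1/2)$ there is $c_\alpha>0$ with the following property. Let $\lambda\in(0,1/2]$ and $T\ge\max\{\lambda^{-2},c_\alpha^{-6}\}$. For every algorithm, there is $p$ with $1-2p\in[2\lambda/3,\lambda]$ such that, under i.i.d. Bernoulli$(p)$ flips,

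$$R_T\ge c_\alpha(\lambda^2T)^{-1/3}.$$

*Proof:* See Appendix E.

The channels in Theorem 4 have $C=\Theta(\lambda^2)$, and Theorem 3 holds uniformly over them. The two bounds therefore match up to a factor of order $\log^{2/3}T$. For large $T$, unknown memory, asymmetry and delay cost at most this factor beyond an unknown i.i.d. flip rate at the same information rate.

## VI. Conclusion

Under stationary ergodic corruption, calibrated no-regret prediction is possible exactly when the feedback channel has no blind spot, and one algorithm achieves it in all such cases. Under exponential mixing, the minimax error has order $(CT)^{-1/3}$ up to a logarithmic factor.

U-ROCP establishes feasibility, and we claim no useful finite-sample rate for it. All guarantees are in expectation and concern data fixed in advance. Characterizing feasibility for data that react to past prediction sets or past channel errors remains open.

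## Appendix A: Proof of Theorem 1

Consider three score sequences, indexed by $0,1,2$. All equal $1/2$ outside $\mathcal B$, and on $\mathcal B$ they equal $1/2$, $1/4$ and $3/4$, respectively.

Fix the learner's randomness and a word $y\in\mathcal O^T$. These determine the thresholds, and hence one input word for each score sequence. By causality, the feedback equals $y$ exactly when the channel maps that input word to $y$. The three input words differ only on $\mathcal B$. Thus, given $A$, the thresholds have the same law in all three cases.

Let $\underline\alpha=\min\{\alpha,1-\alpha\}$, and let $Q$ be the fraction of rounds with $r_t\notin[1/4,3/4)$. Under sequence $0$, the best threshold has zero loss, while each such round costs at least $\underline\alpha/4$. Hence $\mathbb E_0Q\le4R_T/\underline\alpha$.

Let $F_i$ be the miscoverage frequency on sequence $i$, as a function of the thresholds, and let $d_T=|\mathcal B\cap[1,T]|/T$. Then $F_2-F_1\ge d_T-Q$, so

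$$2R_T\ge\mathbb E_0\big[\mathbf 1_A(|F_1-\alpha|+|F_2-\alpha|)\big]\ge\Pr(A)d_T-4R_T/\underline\alpha.$$

Since $2\le1/\underline\alpha$, the claim follows. ∎

## Appendix B: Proof of Theorem 2

Statement 3 implies statement 1 trivially, and statement 1 implies statement 2 by Theorem 1. The remaining implication follows from two lemmas.

**Lemma 1.** U-ROCP satisfies $\limsup_TR_T\le\frac12\inf_c\mathbb E\Gamma_c(0)$.

**Lemma 2.** If there is no blind spot, then $\inf_c\mathbb E\Gamma_c(0)=0$.

### Proof of Lemma 1

Fix a batch $j$, and let sums over $t$ run over this batch. Put $\bar x=\frac1n\sum_tx(s_t,h_j)$. Call a term *negligible* if it is $O(N^a/\log n)$ for an absolute constant $a$, uniformly in the scores and the batch.

For retained candidates, $\psi_t$, $\rho_t$ and $\Gamma_c(t)$ are bounded by $3N$ in absolute value. They depend only on inputs and outputs within distance $3N$ of $t$.

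*Step 1: Ideal probes.* Attach to each window an independent copy of the entire sequence $u$, which supplies its pilots. For the last $M$ windows, replace the central entry by $\mathbf 1\{h_j<s_\tau\}$. Define ideal statistics from the outputs of the actual channel $\phi$ on these sequences.

The windows overlap or leave the batch with probability $O(M^2K/n)=O(n^{-2/5})$. Otherwise, the real and ideal statistics of a window agree unless $\Lambda_t>K-3N$ for some $t$ with $|t-\tau|\le3N$. By Assumption 1 and Markov's inequality, this has probability $O(N/\log n)$ for each window.

Condition on $\phi$ and on the randomness of earlier batches, which fixes $h_j$. The ideal versions of $\hat\Gamma_c$ and $\hat x_c$ are then averages of $M$ i.i.d. bounded terms. The first has mean

$$\gamma_c=\frac1n\sum_t\mathbb E[\Gamma_c(t)\mid\phi].$$

By (1), the mean of the second differs from $\bar x$ by at most

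$$b_c=\max_h\Big|\frac1n\sum_t\mathbb E\big[\rho_t(x(s_t,h))\mid\phi\big]\Big|.$$

Both standard deviations are at most $3N/\sqrt M$. There are at most $N$ candidates, and $\|W(\gamma)-W(\gamma')\|_1\le2N\|\gamma-\gamma'\|_\infty$. Since clipping cannot increase the error,

$$\mathbb E|\hat x-\bar x|\le\sum_c\mathbb E[W_c(\gamma)b_c]+\text{negligible}.\tag{B-1}$$

*Step 2: Removing the selection bias.* The weights and biases in (B-1) depend on the same realization of $\phi$. We decouple them by shifting the channel against the data.

Extend the scores arbitrarily beyond $T$, and put $\mathbf s(t)=(s_{t+1},\dots,s_{t+L})$. Replacing each summand of $b_c$ by the average of the next $L$ summands changes the batch average by $O(N^2/n)$. Hence

$$b_c\le B_c+O(N^2/n),\qquad B_c=\frac1n\sum_t\mathbb E[\delta_{\mathbf s(t)}(t)\mid\phi].$$

Let $\theta$ be the shift of $\phi$. The scores are deterministic, so (2) gives

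$$\frac1H\sum_{i=1}^HB_c\circ\theta^i=\frac1n\sum_t\mathbb E\Big[\frac1H\sum_{i=1}^H\delta_{\mathbf s(t)}(t+i)\,\Big|\,\phi\Big]\le\gamma_c.$$

Moreover, $\|\gamma\circ\theta^i-\gamma\|_\infty=O(N^2/n)$ for $i\le H$. Stationarity therefore yields

$$\mathbb E[W_c(\gamma)B_c]=\frac1H\sum_{i=1}^H\mathbb E\big[W_c(\gamma\circ\theta^i)\,(B_c\circ\theta^i)\big]\le\mathbb E[W_c(\gamma)\gamma_c]+\text{negligible}.$$

Among probability vectors, $W(\gamma)$ minimizes the mean of $\gamma$ minus $1/N$ times the entropy. Thus $\sum_cW_c(\gamma)\gamma_c\le\min_c\gamma_c+(\log N)/N$. Since $\mathbb E\gamma_c=\mathbb E\Gamma_c(0)$, we obtain

$$\mathbb E|\hat x-\bar x|\le\min_{c\text{ retained}}\mathbb E\Gamma_c(0)+o(1),\tag{B-2}$$

uniformly in the scores and the batch.

*Step 3: Coverage and regret.* Let $a_j=(1+\bar x)/2$. The estimate $\hat a_j$ is exact when $h_j\notin(0,1)$, and in all cases $|\hat a_j-a_j|\le|\hat x-\bar x|/2$. By induction, $h_j\in[-\eta,1+\eta]$. Telescoping the update gives

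$$\Big|\frac1J\sum_j(a_j-\alpha)\Big|\le\frac{1+\eta}{\eta J}+\frac1J\sum_j|\hat a_j-a_j|.$$

Let $\ell_j$ be the average loss over batch $j$. For $r\in[0,1]$, convexity gives

$$\ell_j(h_j)-\ell_j(r)\le(\alpha-a_j)(h_j-r)\le(\alpha-\hat a_j)(h_j-r)+|\hat a_j-a_j|.$$

Expanding $(h_{j+1}-r)^2$ and summing shows that

$$\sum_j(\alpha-\hat a_j)(h_j-r)\le\frac1{2\eta}+\frac{\eta J}2=\sqrt J.$$

Clipping $h_j$ preserves the coverage bits and does not increase the loss. Pilots and leftover rounds form an $o(1)$ fraction of the horizon. Every candidate is retained for large $T$, so (B-2) proves the lemma. ∎

### Proof of Lemma 2

The product of an ergodic process and an i.i.d. process is ergodic, so the reference process $(u,o)$ is ergodic. For a function $f$ of this process, write $f_t$ for its shift by $t$. Let $\mathcal K$ be the $\sigma$-algebra generated by the eigenfunctions of the shift, called the Kronecker factor. We use two standard facts [15].

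- The space $L^2(\mathcal K)$ has a finite or countable orthonormal basis of eigenfunctions $\chi^{(j)}$, with $|\chi^{(j)}|=1$ and $\chi^{(j)}_t=\lambda_j^t\chi^{(j)}$. The eigenvalues are distinct and of modulus one, and $\chi^{(0)}=\lambda_0=1$.
- If $f\in L^2$ and $\mathbb E[f\mid\mathcal K]=0$, then $\frac1L\sum_{i=0}^{L-1}|\mathbb E[f\bar f_i]|\to0$.

Write $\hat f(j)=\mathbb E[f\overline{\chi^{(j)}}]$ and $\|f\|_*=\sup_j|\hat f(j)|$. Let $\mathcal G_t$ be generated by all outputs and all inputs except $u_t$. Define

$$m=\mathbb E[v_0\mid\mathcal G_0],\qquad q=\mathbb E[m^2\mid\mathcal K].$$

*Step 1: Up to null sets, $\mathcal K\subseteq\mathcal G_t$ for all $t$, and $\mathcal K\subseteq\sigma(\phi)$.* Approximate an eigenfunction $\chi$ with eigenvalue $\lambda$ in $L^2$ by a function $f$ of finitely many coordinates. Then $\lambda^if_{-i}$ approximates $\chi$ equally well for every $i$. So, for each $n$, the function $\chi$ is measurable with respect to $(u_t,o_t)_{t\le-n}$. This gives the first inclusion.

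It also makes $\chi$ a function of $\phi$ and $(u_t)_{t\le-n}$. By independence, $\mathbb E[\chi\mid\phi,(u_t)_{t>-n}]=\mathbb E[\chi\mid\phi]$. Letting $n\to\infty$ gives $\chi=\mathbb E[\chi\mid\phi]$, which is the second inclusion.

*Step 2: Separation produces a blind spot.* Consider the convex cone

$$\mathcal W=\{q\mu:\ \mu\ge0\text{ bounded and }\mathcal K\text{-measurable}\}.$$

We claim that

$$\inf_{w\in\mathcal W}\|w-1\|_*=0.\tag{B-3}$$

Suppose not. Apply Hahn–Banach separation to the coefficient sequences $\hat w$, in the space of complex sequences tending to zero. This gives $\omega\in\ell^1$ with $\operatorname{Re}\omega_0=1$ and $\operatorname{Re}\sum_j\omega_j\hat w(j)\le0$ for all $w\in\mathcal W$.

Define the random vector $\xi=(\omega_j\overline{\chi^{(j)}})_j\in\ell^1$ and the function $g=\operatorname{Re}\sum_j\xi_j$. Then $\mathbb E[wg]\le0$ on $\mathcal W$. Taking $w=q\mathbf 1\{g>0\}$ shows that $q=0$ almost surely on $\{g>0\}$.

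Since $\ell^1$ is separable, we can choose $\xi^*$ in the support of the law of $\xi$. Set

$$A=\{\|\xi-\xi^*\|_1<\tfrac12\},\qquad g^*(t)=\operatorname{Re}\sum_j\xi_j^*\bar\lambda_j^{\,t},\qquad\mathcal B=\{t\ge1:g^*(t)>\tfrac12\}.$$

Then $A\in\mathcal K$ and $\Pr(A)>0$. The sequence $g^*$ is bounded and has Cesàro mean $\operatorname{Re}\xi_0^*=1$, so $d(\mathcal B)>0$.

Fix $t\in\mathcal B$. On $A$ we have $|g_t-g^*(t)|<1/2$, so $g_t>0$ and $q_t=0$. Hence $\mathbb E[\mathbf 1_Am_t^2]=\mathbb E[\mathbf 1_Aq_t]=0$, that is,

$$\mathbf 1_Am_t=0\quad\text{almost surely, for all }t\in\mathcal B.\tag{B-4}$$

We now show that (B-4) makes $(A,\mathcal B)$ a blind spot. By Step 1, $A\in\sigma(\phi)$. Fix $y\in\mathcal O^T$. For a deterministic input $a\in\{0,1\}^{\mathbb Z}$, let $F(a)$ be the probability that $A$ occurs and the outputs at times $1,\dots,T$ equal $y$. For $t\in\mathcal B$ and any bounded function $Z$ of $(u_i)_{i\ne t}$, the inclusion $A\in\mathcal G_t$ gives

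$$\mathbb E[v_tZF(u)]=\mathbb E\big[m_tZ\,\mathbf 1_A\mathbf 1\{(o_1,\dots,o_T)=y\}\big]=0.$$

So flipping coordinate $t$ leaves $F$ unchanged for almost every input. The function $F$ is continuous, because inputs that agree on $[-n,T]$ give values within $T\Pr(\Lambda_0>n)$ of each other. The law of $u$ has full support, so the invariance holds for every input. This is a blind spot, and the contradiction proves (B-3).

*Step 3: A maximal inequality.* For bounded real $f$, define

$$D_L(f)=\max_\pi\ \mathbb E\max_{0\le l\le L}\Big|\frac1L\sum_{i=1}^lf_{\pi(i)}\Big|,$$

where $\pi$ ranges over deterministic permutations of $\{1,\dots,L\}$. We claim that if $f\ge-z$ with $z\ge0$, then for every integer $b\ge1$,

$$\limsup_LD_L(f)\le b\|f\|_*+z/b.\tag{B-5}$$

We first prove that

$$\limsup_L\ \sup_{a\in[0,1]^L}\Big\|\frac1L\sum_{i=1}^La_if_i\Big\|_2\le\|f\|_*.\tag{B-6}$$

Write $f=f^\perp+\sum_{j\le j_0}\hat f(j)\chi^{(j)}+f'$, where $\mathbb E[f^\perp\mid\mathcal K]=0$ and $\|f'\|_2$ is as small as desired. The contribution of $f'$ has norm at most $\|f'\|_2$. That of $f^\perp$ has squared norm at most $\frac2L\sum_{i=0}^{L-1}|\mathbb E[f^\perp f_i^\perp]|\to0$. That of the finite sum has squared norm

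$$\sum_{j\le j_0}|\hat f(j)|^2\Big|\frac1L\sum_ia_i\lambda_j^i\Big|^2\le(1+o(1))\|f\|_*^2,$$

because the Gram matrix of the vectors $(\lambda_j^i/\sqrt L)_{i\le L}$, for $j\le j_0$, tends to the identity. This proves (B-6).

Now split $\pi(1),\dots,\pi(L)$ into $b$ consecutive runs of length at most $\lceil L/b\rceil$. A partial sum within a run is at least $-z\lceil L/b\rceil$, and at most the run's total plus $z\lceil L/b\rceil$. So every initial sum is bounded in absolute value by the sum of the $b$ absolute run totals, plus $z\lceil L/b\rceil$. Applying (B-6) to each run gives (B-5).

*Step 4: Constructing a candidate.* Fix $b$. By (B-3), choose $w=q\mu\in\mathcal W$ with $\|w-1\|_*\le b^{-2}$. Put $\psi=m\mu$, which is bounded and $\mathcal G_0$-measurable. By Step 1,

$$\mathbb E[\psi\mid\mathcal K]=\mu\,\mathbb E[v_0\mid\mathcal K]=0,\qquad\mathbb E[v_0\psi\mid\mathcal K]=\mu q=w.$$

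Thus $\|\psi\|_*=\|v_0\psi-w\|_*=0$. By (B-5), both $D_L(\psi)$ and $D_L(v_0\psi-w)$ tend to zero. Since $w-1\ge-1$, it also gives $\limsup_LD_L(w-1)\le2/b$.

Decompose the residual as

$$\rho_i(x)=\psi_i+x(v_i\psi_i-w_i)+x(w_i-1).$$

For fixed $\mathbf s$, the sets $\{i:\mathbf s_i>h\}$ are initial segments of one permutation. A sum with signs $x(\mathbf s_i,h)$ is twice an initial sum minus the full sum. Therefore, for some large $L$,

$$\max_{\mathbf s}\mathbb E\delta_{\mathbf s}(0)\le D_L(\psi)+3D_L(v_0\psi-w)+3D_L(w-1)\le7/b.$$

Approximate $\psi$ within $1/(2b)$ in $L^1$ by a decoder of finite radius. This raises the left side by at most $1/b$. For that decoder, the ergodic theorem applied to the finitely many orderings gives

$$\lim_{H\to\infty}\mathbb E\Gamma_c(0)=\max_{\mathbf s}\mathbb E\delta_{\mathbf s}(0)\le8/b.$$

Since $b$ is arbitrary, the lemma follows. ∎

## Appendix C: Proof of Corollary 1

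Let $\mathsf H$ denote entropy in bits. By the chain rule and stationarity,

$$I(u_1,\dots,u_n;o_1,\dots,o_n)\le n\big[1-\mathsf H(u_0\mid\mathcal G_0)\big].$$

A bit of mean $(1+m)/2$ has entropy at least $1-m^2$, so

$$\mathbb Em^2\ge C.\tag{C-1}$$

As the pattern radius grows, $\mathbb E[v_0\mid p_0]\to m$ in $L^2$. Hence $k_0$ is finite when $C>0$. For memoryless channels, equality holds already at radius zero.

If $\phi$ is weakly mixing, then Step 1 in the proof of Lemma 2 shows that $\mathcal K$ is trivial. When $C>0$, it follows from (C-1) that $q$ is a positive constant. So $1\in\mathcal W$ and (B-3) holds. Steps 3 and 4 of that proof, together with Lemma 1, give consistency.

When $C=0$, stationarity makes $u$ and $o$ independent, so $m=0$. Then (B-4) holds with $A$ the sure event and $\mathcal B$ the set of all rounds. This is a blind spot, and Theorem 1 applies.

Finally, a stationary binary process has entropy rate one only if it consists of i.i.d. fair coins. ∎

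## Appendix D: Proof of Theorem 3

Throughout, $T$ is sufficiently large in terms of the quantities listed in the theorem.

*Step 1: Independent probes.* Define an ideal experiment in which training uses the reference process, and each probe uses an independent copy of $(\phi,u)$ with its central input replaced as prescribed.

Except with probability $T\Pr(\Lambda_0>K-k)$, every pattern used by D-ROCP depends only on the inputs within distance $K$ of its center and the maps $\phi_t$ within distance $k$. Fix the batch length and the centers. The blocks of maps used for training and for successive probes are then separated by at least $K/2$ rounds. Applying the definition of $\beta$ once per block, as in [16], their joint law is within $T\beta(\lfloor K/2\rfloor)$ of the product law.

The batch length depends on the training data, so we sum these bounds over its at most $T$ possible values. The real and ideal laws of the thresholds are then within $O(T^3c_1e^{-c_2K/3})=o(1/T)$ in total variation. Both criteria are bounded functions of the thresholds, so it suffices to analyze the ideal experiment.

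*Step 2: Training.* Let $\zeta$ be the $\ell^1$ distance between the empirical and true laws of $(v_t,p_t)$. There are $(2|\mathcal O|)^{2k+1}$ possible values, a number polylogarithmic in $T$.

By the two approximations in Step 1, indicators of these values at lags above $3K$ have covariance $O(1/T)$. Each empirical frequency thus has variance $O(K/\sqrt T)$. Markov's inequality for $\zeta^2$ gives $\Pr(\zeta>C/12)=o(T^{-1/3})$.

Condition on training data with $\zeta\le C/12$, and write $\hat{\mathbb E}$ for the empirical mean. Let $\tilde m=\mathbb E[v_0\mid p_0]$, viewed as a function of the pattern. The function $\hat m$ maximizes $\hat{\mathbb E}[2vf-f^2]$ over functions $f$ of the pattern, with maximum $\hat q$. Since $k\ge k_0$,

$$\hat q\ge\hat{\mathbb E}[2v\tilde m-\tilde m^2]\ge\mathbb E\tilde m^2-3\zeta\ge C/2.$$

Also $\hat{\mathbb E}[v\hat m]=\hat{\mathbb E}\hat m^2=\hat q$. With $\hat m$ held fixed, a fresh reference sample therefore satisfies

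$$\kappa:=\mathbb E[v_0\hat m(p_0)]\ge\hat q/2,\qquad\mathbb E[\hat m(p_0)^2]\le2\hat q.$$

*Step 3: The update.* Let $a_j$ be the fraction of admissible rounds in batch $j$ with $h_j<s_t$. The means of $\hat m(p_0)$ given $u_0=1$ and given $u_0=0$ differ by $2\kappa$. Each conditional second moment is at most $4\hat q$. Hence

$$\mathbb E[G_j\mid\text{past}]=\kappa(a_j-\alpha),\qquad\mathbb E[G_j^2\mid\text{past}]\le4\hat q.\tag{D-1}$$

*Step 4: Coverage.* Let $V(h)=\operatorname{dist}(h,[0,1])^2$. Then $V(h+y)\le V(h)+V'(h)y+y^2$. Moreover, $V'(h_j)(a_j-\alpha)\le0$, since $a_j=0$ for $h_j>1$ and $a_j=1$ for $h_j<0$. By (D-1),

$$\mathbb EV(h_{J+1})\le4\eta^2\hat qJ=4,$$

so $\mathbb E|h_{J+1}-h_1|\le3$. The martingale $\eta\sum_j[G_j-\kappa(a_j-\alpha)]$ has second moment at most $4$. Thus

$$\mathbb E\Big|\frac1J\sum_j(a_j-\alpha)\Big|\le\frac5{\eta\kappa J}\le\frac{10}{\sqrt{\hat qJ}}.$$

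*Step 5: Regret.* Let $r$ be a best fixed threshold, which is deterministic. Let $\ell_j$ be the average loss over the admissible rounds of batch $j$. Expanding $(h_{j+1}-r)^2$ and using (D-1) and convexity gives

$$\frac1J\sum_j\mathbb E[\ell_j(h_j)-\ell_j(r)]\le\frac1J\sum_j\mathbb E[(\alpha-a_j)(h_j-r)]\le\frac{1+4\eta^2\hat qJ}{2\eta\kappa J}\le\frac5{\sqrt{\hat qJ}}.$$

Clipping preserves coverage and does not increase the loss. Probes, inadmissible rounds, training and leftover rounds add $O(K/n+(T_0+n)/T)$ to each criterion. Since $n=\Theta((K^2\hat qT)^{1/3})$, every term is $O((K/(\hat qT))^{1/3})$, with an absolute constant. The bound $\hat q\ge C/2$ completes the proof. ∎

## Appendix E: Proof of Theorem 4

Put $b=1-2\alpha$ and $g=\frac14\min\{\frac12-\alpha,\frac\alpha2\}$. Choose $c_\alpha>0$ such that

$$c_\alpha\le\min\{\alpha b/120,\ gb/16\},\qquad 19200\,c_\alpha^3<b^2g/2.$$

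Let $\nu=c_\alpha(\lambda^2T)^{-1/3}$ and $\epsilon=120\nu/b$. The conditions on $T$ give $T^{-1/2}\le\nu\le c_\alpha$ and $\epsilon\le\alpha$.

*Step 1: Two environments.* In environment $i\in\{0,1\}$, the flip probability satisfies $1-2p_i=\lambda_i:=\lambda/(1+i\epsilon)$. The scores are i.i.d. on $\{1/4,1/2,3/4\}$, with law specified by

$$\mu_i(r):=1-2\Pr\nolimits_i(s>r)=\begin{cases}-1,&r<1/4,\\0,&1/4\le r<1/2,\\(1+i\epsilon)(1-\alpha),&1/2\le r<3/4,\\1,&r\ge3/4.\end{cases}$$

Given the past, $1-2\bar e_t$ has mean $\lambda_i\mu_i(r_t)$. This is the same in both environments when $r_t\in[1/4,3/4)$. Let $Q$ be the fraction of rounds outside this interval.

Suppose that an algorithm has $R_T\le\nu$ on both channels. The same bounds then hold on average over the random scores.

*Step 2: The transcripts are close.* In environment $0$, the expected loss is minimized at $r=1/2$, and exceeds its minimum by at least $g$ outside $[1/4,3/4)$. Hence $\mathbb E_0Q\le\nu/g$.

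Each round outside the interval contributes at most $(\lambda_0-\lambda_1)^2/(1-\lambda_1^2)\le\frac43\lambda^2\epsilon^2$ to the Kullback–Leibler divergence, in nats. By the chain rule, the laws $P_i$ of the thresholds and feedback satisfy

$$\mathrm{KL}(P_0\|P_1)\le\frac43\lambda^2\epsilon^2\,\frac{T\nu}g=\frac{19200\,c_\alpha^3}{b^2g}<\frac12.$$

By Pinsker's inequality, their total variation distance is below $1/2$.

*Step 3: Coverage separates them.* Let $Z_i=\frac1T\sum_t\mu_i(r_t)$. In environment $i$, the difference $\frac1T\sum_t(1-2e_t)-Z_i$ is a martingale average with second moment at most $1/T$. Therefore

$$\mathbb E_i|Z_i-b|\le2\nu+T^{-1/2}\le3\nu.$$

Consider the event $E=\{|Z_0-b|\le24\nu,\ Q\le b/2\}$, which depends only on the thresholds. Markov's inequality gives

$$P_0(E)\ge1-\frac18-\frac{2\nu}{gb}\ge\frac34.$$

We always have $|Z_1-(1+\epsilon)Z_0|\le\epsilon Q$. On $E$, this implies

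$$Z_1-b\ge\epsilon b/2-48\nu=12\nu,$$

so $P_1(E)\le1/4$. The total variation distance is thus at least $1/2$, contradicting Step 2. ∎
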